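# The state dimension of multistage convex programs

Claude

*Autonomous unpublished manuscript*

A discrete-time control problem whose objective is convex in the controls can be rewritten with linear dynamics and convex stage costs by taking the history of the controls as the state. We ask when a smaller state will do, allowing arbitrary convex stage costs and auxiliary controls. For Lipschitz objectives on products of compact convex sets, the attainable state dimensions are characterized by a factorization of the duality gap.

There are problems with two states, linear dynamics, $N$ scalar controls and a strongly convex polynomial objective for which every such formulation needs $\min\{\tau,N-\tau\}$ states at time $\tau$. They still need order $N$ states after any rearrangement of the variables. By contrast, under a uniform convexity condition with constant $\kappa$, a smooth nonlinear problem with $n$ states and $k$ controls per stage has an exact formulation with $\lceil2\kappa\rceil(n+k)$ states, whatever the horizon. No smaller power of $\kappa$ serves for all $n$. Finally, the minimal dimensions for the individual times cannot in general be attained together.

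**Keywords:** discrete-time optimal control, multistage convex programming, realization theory, hidden convexity, convex decomposition, minimaximum principle.

## 1. Control Problems and Their Convex Models

Rockafellar [1] brought discrete-time optimal control into convex programming through a model with linear dynamics and convex stage costs. The model has a dual of the same kind, and its minimaximum principle splits both problems into one subproblem per stage. He observed that linearity of the dynamics costs no generality, because the list of all past controls can serve as the state.

The decomposition is useful, however, only insofar as the states are small, since the primal and dual states are what the subproblems exchange. This leaves a basic question about the scope of the model. *If a control problem with few states is convex as a function of its controls, is it a multistage convex program with few states?*

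Earlier results suggest that it might be. For linear input-output maps, the least state dimension at each time is the rank of a Hankel block, and one realization attains all these minima [3]. A convex quadratic form with a chordal sparsity pattern is a sum of convex forms on the cliques [4], [5]. Griewank and Toint [4] showed in this way that partially separable functions with chordal structure can be convexified term by term near a point where the Hessian is positive definite. A version for optimal control is given in [6].

For nonlinear dynamics, global results have rested on special structure such as convexity and monotonicity of the transition maps [7]. Reductions of dimension in convex dynamic programming are studied in [8], and lower bounds on the treewidth of formulations of 0–1 sets appear in [11]. We know of no earlier lower bound on the state dimension that convexity of the stages forces on a problem that already has a small state.

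Throughout, $U=U_0\times\dots\times U_N$, where each $U_\tau\subset R^{k_\tau}$ is nonempty, compact and convex. A *control problem with $n$ states* is

$(\mathscr N)$  minimize $F(u)=\sum_{\tau=0}^N L_\tau(x_{\tau-1},u_\tau)$ over $u\in U$, where $x_\tau=\varphi_\tau(x_{\tau-1},u_\tau)\in R^n$ for $\tau=0,\dots,N-1$.

The functions $L_\tau$ and $\varphi_\tau$ are continuously differentiable. The vectors $x_{-1}$ and $x_N$ are taken to be 0-dimensional. We compare $(\mathscr N)$ with the following models.

DEFINITION 1.1. A *convex model* with state dimensions $n_0,\dots,n_{N-1}$ consists of convex functions $f_0,\dots,f_N$ with values in $(-\infty,\infty]$. Its value is

$$\tilde F(u)=\inf_{\xi,w}\sum_{\tau=0}^N f_\tau(\xi_{\tau-1},u_\tau,w_\tau,\xi_\tau),\qquad \xi_\tau\in R^{n_\tau},\quad n_{-1}=n_N=0, \tag{1.1}$$

where the auxiliary controls $w_\tau$ may have any finite dimension. The model is an *$\varepsilon$-realization* of $F$ if $|\tilde F-F|\le\varepsilon$ on $U$. It is an *exact realization* if $\tilde F=F$ on $U$ and the infimum is attained. We say that $F$ *needs $r$ states* if, for some $\varepsilon>0$, every $\varepsilon$-realization has $\max_\tau n_\tau\ge r$.

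This is the model of [1] with auxiliary controls. Linear dynamics can be absorbed into $f_\tau$ as an infinite penalty, and a coupling of the endpoints can be carried as part of the state. Conversely, $\xi_\tau$ can be treated as a control that is copied into the state. No smoothness or computability is required of $f_\tau$, and $\xi_\tau$ need bear no relation to $x_\tau$.

Our results are as follows.

* The attainable dimensions are characterized by monotone chains of functions of low rank (Theorem 2.2).
* The answer to the question above is negative. With two states and linear dynamics, essentially the whole history may be needed (Theorem 3.2). With one state and linear dynamics this cannot happen for $C^2$ costs with a globally convex sum (Proposition 3.3).
* The answer is positive, even for nonlinear dynamics, under the uniform convexity condition of Definition 4.1. Then $\lceil2\kappa\rceil(n+k)$ states suffice for every horizon (Theorem 4.2). For $n=2d+1$, $k\ge2d$ and large $\kappa$, order $(k\kappa)^{d/(d+2)}$ states can be necessary (Theorem 5.4).
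* A convex function may be realizable with $2d+1$ states at any one prescribed time and yet need order $N^{d/(d+2)}$ states (Theorem 5.3).

## 2. Factorization of the Duality Gap

In this section $F$ is any convex Lipschitz function on $U$. For a price vector $v=(v_0,\dots,v_N)$ put

$$F^*(v)=\max_{u\in U}\{u\cdot v-F(u)\},\qquad \Delta(u,v)=F(u)+F^*(v)-u\cdot v. \tag{2.1}$$

The gap $\Delta$ is nonnegative, and it vanishes exactly when $v$ is a subgradient of $F$ at $u$.

DEFINITION 2.1. A *chain* on $U\times V$ with dimensions $n_\tau$ is a sequence of functions $0\le K_0\le\dots\le K_{N-1}$ of the form

$$K_\tau(u,v)=\alpha_\tau(u)+\beta_\tau(v)-\sum_{t\le\tau}u_t\cdot v_t-\xi_\tau(u)\cdot\eta_\tau(v). \tag{2.2}$$

Here $\alpha_\tau,\beta_\tau$ are arbitrary real functions and $\xi_\tau,\eta_\tau$ are arbitrary maps into $R^{n_\tau}$.

The next theorem is modeled on the factorization theorems for extended formulations of Yannakakis [9] and of Gouveia, Parrilo and Thomas [10].

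THEOREM 2.2.

(a) *An $\varepsilon$-realization with $\varepsilon>0$ yields, for any $V$, a chain with the same dimensions and $K_{N-1}\le\Delta+3\varepsilon$. An exact realization yields one with $K_{N-1}\le\Delta$.*

(b) *Suppose that $V$ contains a subgradient of $F$ at every point of $U$. Then a chain with $K_{N-1}\le\Delta$ yields an exact realization with the same dimensions. Its stage costs are lower semicontinuous and involve no auxiliary controls.*

Proof. (a) Let $\mathscr D$ be the convex set of all $(u,w,\xi)$ with $u\in U$ for which the sum in (1.1) is finite. Let $\mathscr D_\tau$ be its projection on the arguments of $f_\tau$. Fix $v$, give each stage its own copies of its two states, and minimize $\sum_\tau[f_\tau-u_\tau\cdot v_\tau]$ over $\prod_\tau\mathscr D_\tau$ subject to equality of the copies. The optimal value is the finite number $-\tilde F^*(v)$.

A point of $\operatorname{ri}\mathscr D$ gives a feasible point in $\prod_\tau\operatorname{ri}\mathscr D_\tau$ [2, Thm. 6.6]. The constraints are linear equations, so a Kuhn–Tucker vector $\eta(v)$ exists [2, Thm. 28.2]. Thus the infima $c_\tau(v)$ over $\mathscr D_\tau$ of

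$$f_\tau(\xi_{\tau-1},u_\tau,w_\tau,\xi_\tau)-u_\tau\cdot v_\tau+\xi_{\tau-1}\cdot\eta_{\tau-1}(v)-\xi_\tau\cdot\eta_\tau(v) \tag{2.3}$$

are finite and add up to $-\tilde F^*(v)$.

For each $u$ choose $\xi(u),w(u)$ attaining (1.1) to within $\varepsilon$. Evaluate (2.3) there, subtract $c_\tau(v)$, and let $K_\tau$ be the sum of these nonnegative terms up to time $\tau$. It has the form (2.2). The sum of all $N+1$ terms is at most

$$\tilde F(u)+\varepsilon+\tilde F^*(v)-u\cdot v\le\Delta(u,v)+3\varepsilon .$$

In the exact case the same argument applies with $\varepsilon=0$.

(b) Put $K_{-1}=0$ and $K_N=\Delta$. These have the form (2.2), with $\alpha_{-1}=\beta_{-1}=0$, $\alpha_N=F$ and $\beta_N=F^*$. For $u_\tau\in U_\tau$ define

$$f_\tau(\xi_{\tau-1},u_\tau,\xi_\tau)=\sup_{v\in V}\{u_\tau\cdot v_\tau+\xi_\tau\cdot\eta_\tau(v)-\xi_{\tau-1}\cdot\eta_{\tau-1}(v)-\beta_\tau(v)+\beta_{\tau-1}(v)\},$$

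and put $f_\tau=\infty$ otherwise. These functions are convex and lower semicontinuous. Using the same $v$ in every term shows that, for all $\xi$,

$$\sum_\tau f_\tau\ge\sup_{v\in V}\{u\cdot v-F^*(v)\}=F(u).$$

On the other hand, $K_{\tau-1}\le K_\tau$ says that

$$f_\tau(\xi_{\tau-1}(u),u_\tau,\xi_\tau(u))\le\alpha_\tau(u)-\alpha_{\tau-1}(u)\quad\text{for all }u\in U. \tag{2.4}$$

The right sides add up to $F(u)$. ∎

REMARK 2.3. The vectors $\eta_\tau$ are the dual states, and the increments of the chain are the duality gaps of the stage subproblems. They all vanish when $\Delta(u,v)=0$, which is the minimaximum principle of [1]. In (b), one may replace $f_\tau$ by the largest convex function satisfying (2.4), since both inequalities in the proof are preserved.

## 3. Problems That Need Their History

We begin with a function of $x\in R^2$ and of $m$ pairs of scalars $(u_j,u_j')$. For $j=0,\dots,m$, let $q_j(x)$ be the squared distance from $x$ to the line spanned by $(m-j,j)$. Put $T_j=q_j-q_{j-1}$. Given smooth functions $P_1,\dots,P_m$ on the plane, define

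$$G(x,u,u')=2q_0(x)+\sum_{j=1}^m\Big[\big(u_j+T_j(x)+P_j(x)\big)^++\big(u_j'+T_j(x)-P_j(x)\big)^+\Big]. \tag{3.1}$$

A *cut* is a partition of the scalar variables into two groups, regarded as the controls of two stages.

PROPOSITION 3.1. *For every $m$ there are $P_1,\dots,P_m$ and $\varepsilon>0$ such that $G$ is convex and has the following property on $[0,\frac12]^2\times[-1,1]^{2m}$. If a cut separates $s$ of the pairs $(u_j,u_j')$, then every $\varepsilon$-realization for that cut has at least $s$ states.*

Proof. We first show that $Q_\theta=q_0+\sum_j\theta_jT_j$ is positive semidefinite for every $\theta\in[0,1]^m$. For a unit vector $x$, the numbers $q_0(x),\dots,q_m(x)$ are successive values of $\sin^2$ on an interval of length $\pi/2$, and $q_0(x)+q_m(x)=1$. If they fall and then rise, the minimum of $Q_\theta(x)$ over $\theta$ is $\min_jq_j(x)$. Otherwise they rise and then fall, and the minimum is $1-\max_jq_j(x)$. Both values are nonnegative.

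Every $Q_\theta$ has trace 1. If some $\theta_j=\frac12$, then $Q_\theta$ is the mean of two distinct semidefinite forms of trace 1 on the plane. Such forms have no common null vector, so $Q_\theta$ is positive definite.

Now $G$ is the maximum, over $a,a'\in\{0,1\}^m$, of the branches

$$a\cdot u+a'\cdot u'+2Q_{(a+a')/2}(x)+\sum_j(a_j-a_j')P_j(x). \tag{3.2}$$

When $a=a'$, the last sum is absent. When $a\ne a'$, the quadratic form is positive definite. Hence $G$ is convex whenever the $P_j$ are sufficiently small in $C^2(R^2)$. We also require $|P_j|\le\frac12$.

Fix an integer $g>m^2(m+1)$ and let $X=\{0,\frac1{2g},\dots,\frac{g-1}{2g}\}^2$. By using bump functions, we may prescribe the array $(P_j(x))_{j\le m,\,x\in X}$ freely in a neighborhood of zero. For $x\in X$, let $z(x)$ be the point with first component $x$ and

$$u_j=-T_j(x)-P_j(x),\qquad u_j'=-T_j(x)+P_j(x).$$

It lies in the stated box, and every branch (3.2) is active there.

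For $j=0,\dots,m$, consider the branch in which $a=a'$ has ones in exactly the first $j$ places. Its nonlinear part is $2q_j$. Its gradient $v^j(x)$ at $z(x)$ is a subgradient of $G$. This gradient does not depend on the functions $P_i$, and it is constant as $x$ moves in the direction $(m-j,j)$. At most $mg$ lines in that direction meet $X$. Thus there are at most $(m+1)mg$ different prices $v^j(x)$.

Suppose that a cut separates $s\ge1$ pairs and admits an $\varepsilon$-realization with fewer than $s$ states. By padding, we may assume there are $s-1$ states. Theorem 2.2(a) gives

$$0\le K_0(z(x),v^j(x))\le3\varepsilon\qquad\text{for all }x\in X,\ j=0,\dots,m .$$

Subtract the expression for $j-1$ from that for $j$. The term $\alpha_0$ cancels. If the $j$th pair is separated, we obtain

$$\Big|\pm P_j(x)+b_j(x)+\beta_0(v^j(x))-\beta_0(v^{j-1}(x))-\xi_0(z(x))\cdot\big[\eta_0(v^j(x))-\eta_0(v^{j-1}(x))\big]\Big|\le3\varepsilon ,$$

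where the sign and the number $b_j(x)$ depend on the cut but not on the $P_i$.

The $sg^2$ values $P_j(x)$ belonging to separated pairs therefore lie within $3\varepsilon$, in the maximum norm, of the image of a fixed polynomial map. The arguments of this map are the values of $\xi_0$, $\eta_0$ and $\beta_0$. Their number is at most

$$(s-1)g^2+s(m+1)mg<sg^2 .$$

Consequently the image is contained in a proper algebraic subset of $R^{sg^2}$. There are only finitely many cuts, so we can choose the array $(P_j(x))$ to avoid all the resulting algebraic sets. These sets are closed, and a sufficiently small $\varepsilon$ then gives a contradiction for every cut. ∎

The function $G$ has a preferred pairing of its variables. Using different pairings in different parts of the plane gives a bound that survives every rearrangement.

THEOREM 3.2. *There is an absolute constant $c>0$ with the following property. For every even $N$ there are a rectangle $U_0\subset R^2$, a number $\varepsilon>0$, and polynomials $L_\tau$ such that*

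$$F(x,u_1,\dots,u_N)=L_0(x)+\sum_{\tau=1}^NL_\tau(x,u_\tau) \tag{3.3}$$

*is strongly convex on $U_0\times[-1,1]^N$, and:*

(a) *Every $\varepsilon$-realization with the stages $x,u_1,\dots,u_N$ has $n_\tau\ge\min\{\tau,N-\tau\}$ for all $\tau$.*

(b) *Suppose $F$ is approximated to within $\varepsilon$ by minimizing a finite sum of convex functions over auxiliary variables. Then every tree decomposition in which each summand has its variables in one bag has a bag with at least $cN$ scalar variables. Likewise, $F$ needs $cN$ states for every ordering of its scalar variables into stages.*

The function (3.3) is an instance of $(\mathscr N)$ with two states and the dynamics $x_0=u_0=x$, $x_\tau=x_{\tau-1}$. Transmitting all past controls takes $\tau+2$ states, and transmitting all future controls takes $N-\tau$. The bound in (a) is thus within 2 of what suffices for any convex function of these variables.

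Proof. Expander graphs of bounded degree exist on any number of vertices [12], and the edges of such a graph split into boundedly many matchings. Hence there are absolute constants $D$ and $c>0$, and perfect matchings $M_1,\dots,M_D$ of $\{1,\dots,N\}$, such that every partition with both parts of size at least $N/3$ separates at least $cN$ pairs of some $M_h$. We include among them the matching that pairs $i$ with $N+1-i$.

Take $G$ from Proposition 3.1 with $m=N/2$. For each $h$, identify the pairs of $M_h$ with the pairs $(u_j,u_j')$. This assigns to each index $i$ one of the functions $T_j\pm P_j$, which we call $g_{hi}$.

Choose points $p_1,\dots,p_D$ in the plane at mutual distances greater than 6. Let $\psi$ be smooth, equal to 1 for $|x|\le2$, and zero for $|x|\ge3$. Define

$$g_i(x)=\sum_h(\psi g_{hi})(x-p_h),\qquad R(x)=|x|^2+\sum_h\big(1-|x-p_h|^2\big)^+,$$

$$F_0(x,u)=\Lambda R(x)+\sum_h(2\psi q_0)(x-p_h)+\sum_{i=1}^N\big(u_i+g_i(x)\big)^+ .$$

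The function $R$ is the maximum of $|x|^2$ and $D$ affine functions. It is affine on each unit disc about a point $p_h$ and equals $|x|^2$ outside these discs.

Where $|x-p_h|<2$, the function $F_0$ is the sum of $\Lambda R$ and a translated copy of $G$, so it is convex. Outside the closed unit discs, each of its branches is locally convex once $\Lambda$ is large. Hence $F_0$ is convex everywhere.

Let $U_0$ contain all the unit discs. For $x\in p_h+[0,\frac12]^2$, the function $F_0$ is an affine function plus a copy of $G$ with the pairing $M_h$. Restricting to a smaller box, translating, and adding an affine function require no additional states. With the tolerance $\varepsilon_0$ of Proposition 3.1, we conclude:

$(*)$ If a cut separates $s$ pairs of some $M_h$, then every $\varepsilon_0$-realization of $F_0$ for that cut has at least $s$ states.

Convolve $F_0$ with a smooth product kernel of small support. This preserves convexity and the additive form (3.3). Add a small multiple of $|x|^2+|u|^2$, and approximate each summand in $C^2$ on the box by a polynomial. We obtain a strongly convex $F$ of the required form with $|F-F_0|\le\varepsilon_0/2$. Then $(*)$ holds for $F$ with $\varepsilon=\varepsilon_0/2$.

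The cut at time $\tau$ separates $\min\{\tau,N-\tau\}$ of the pairs $\{i,N+1-i\}$. This proves (a). In any other ordering, we apply $(*)$ after $N/2$ of the $u_i$ have been read.

Finally, a tree decomposition has a bag such that the remaining variables fall into two groups, no bag meets both groups, and each group contains at most $2N/3$ of the $u_i$ [13]. Distribute the original variables of this bag between the groups so that each has at least $N/3$ of the $u_i$. A copy of the variables in the bag then serves as the state of an $\varepsilon$-realization for the resulting cut. By $(*)$, the bag has at least $cN$ variables. ∎

Two states are the fewest for which this can occur with linear dynamics and smooth, globally convex objectives. The proof is a pointwise form of the elimination used for quadratics in [4]–[6].

PROPOSITION 3.3. *Suppose that $(\mathscr N)$ has one state, linear dynamics and $C^2$ costs, and that $F$ is convex on the whole control space. Then $F$ has an exact realization with $n_\tau\le1$.*

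Proof. If $x_\tau$ vanishes for all controls, regard it as 0-dimensional and put $h_\tau=W_\tau=0$. Do the same for $\tau=-1$ and $\tau=N$. Otherwise, let $h_\tau(x)$ be the infimum of the second directional derivative of $L_0+\dots+L_\tau$, viewed as a function of the controls. The infimum is over all controls with $x_\tau=x$ and all directions with $\delta x_\tau=1$.

This function is upper semicontinuous. Convexity of $F$, with the later controls held at zero, bounds it below by a continuous function. We can therefore integrate it twice to obtain $W_\tau$ with $W_\tau''=h_\tau$ almost everywhere.

Appending one stage to a control sequence and a direction gives

$$h_{\tau-1}(x_{\tau-1})\,\delta x_{\tau-1}^2+\nabla^2L_\tau(x_{\tau-1},u_\tau)[\delta x_{\tau-1},\delta u_\tau]\ge h_\tau(x_\tau)\,\delta x_\tau^2 ,$$

where the brackets denote evaluation of the quadratic form. For $\delta x_\tau\ne0$ this follows from the definition of $h_\tau$, and for $\delta x_\tau=0$ from the convexity of $F$. Thus $L_\tau+W_{\tau-1}(x_{\tau-1})-W_\tau(x_\tau)$ is convex along every line in the graph of the dynamics. These stage costs add up to $F$. ∎

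## 4. Realization under Uniform Convexity

The functions in Theorem 3.2 are strongly convex, but their margin of convexity is not controlled as $N$ grows. We now show that a uniform margin changes the answer, even for nonlinear dynamics.

Consider $(\mathscr N)$ with $k_\tau\le k$. For a reference control $\bar u\in U$ with states $\bar x_\tau$, define the adjoint vectors backward in time by

$$H_\tau=L_\tau+\bar y_\tau\cdot\varphi_\tau,\qquad(\bar y_{\tau-1},\bar v_\tau)=\nabla H_\tau(\bar x_{\tau-1},\bar u_\tau),$$

starting from $H_N=L_N$. Then $\bar v=\nabla F(\bar u)$. For another control $u$, write $\delta$ for differences from the reference values. The excess of $H_\tau$ over its linearization is

$$E_\tau=\delta L_\tau+\bar y_\tau\cdot\delta x_\tau-\bar y_{\tau-1}\cdot\delta x_{\tau-1}-\bar v_\tau\cdot\delta u_\tau . \tag{4.1}$$

The individual terms can be negative. Their sum is $F(u)-F(\bar u)-\bar v\cdot(u-\bar u)$. Put $e_\tau=|\delta x_\tau|^2$, so that $e_{-1}=e_N=0$.

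DEFINITION 4.1. Problem $(\mathscr N)$ is *uniformly convex with constant* $\kappa\ge1$ if there is $\mu>0$ such that, for all $u,\bar u\in U$ and $-1\le a<b\le N$,

$$\sum_{a<\tau\le b}E_\tau\ \ge\ \mu\sum_{a<\tau\le b}e_\tau-\mu\kappa(e_a+e_b). \tag{4.2}$$

This is a dissipation inequality in the spirit of Willems [14]. Over any interval there is a gain at each step and a loss only at the two ends. The case $(a,b)=(-1,N)$ implies that $F$ is convex, and hence that $\sum_\tau E_\tau=\Delta(u,\bar v)$. Proposition 4.4 derives (4.2) from ordinary strong convexity in two standard settings.

THEOREM 4.2. *If $(\mathscr N)$ has $n$ states and at most $k$ controls per stage, and is uniformly convex with constant $\kappa$, then $F$ has an exact realization with*

$$n_\tau\le\lceil2\kappa\rceil(n+k)\quad\text{for all }\tau .$$

Proof. Put $p=\lceil2\kappa\rceil$ and divide the integers into the windows $I_j=\{jp,\dots,jp+p-1\}$. Set $E_t=e_t=0$ outside $0\le t\le N$, and define

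$$S_t=\sum_{\tau\le t}(E_\tau-\mu e_\tau),\qquad A_j=\frac1p\sum_{t\in I_j}S_t,\qquad m_j=\mu\sum_{t\in I_j}e_t .$$

By (4.2), $S_b-S_a\ge-\mu\kappa(e_a+e_b)$ for all integers $a<b$. Averaging over $a\in I_j$ and $b\in I_{j+1}$ gives

$$A_{j+1}-A_j\ge-\frac\kappa p(m_j+m_{j+1})\ge-\frac12(m_j+m_{j+1}).$$

Therefore the quantities

$$M_j=A_j+\sum_{i<j}m_i+\frac12m_j$$

are nondecreasing in $j$. They vanish for $j\le-1$ and equal $\Delta(u,\bar v)$ for $jp>N$. With $\theta_t=(jp+p-t)/p$ for $t\in I_j$, we have

$$M_j=\sum_{t<jp}E_t+\sum_{t\in I_j}\Big[\theta_tE_t+\big(\tfrac12-\theta_t\big)\mu e_t\Big]. \tag{4.3}$$

Let $V=\nabla F(U)$, and choose one reference control for each $\bar v\in V$. For $0\le\tau<N$ with $\tau\in I_j$, put $K_\tau=M_j$. Then $0\le K_0\le\dots\le K_{N-1}\le\Delta$.

It remains to check the form (2.2). Substitute (4.1) into (4.3) and expand $e_t=|x_t|^2-2\bar x_t\cdot x_t+|\bar x_t|^2$. Since $\theta_{jp}=1$, the terms $\bar y_t\cdot x_t$ cancel for all $t<jp$. Hence $K_\tau+\sum_{t\le\tau}u_t\cdot\bar v_t$ is the sum of three parts. One is a function of $\bar v$ alone. Another is

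$$\alpha_\tau(u)=\sum_{t<jp}L_t+\sum_{t\in I_j}\Big[\theta_tL_t+\big(\tfrac12-\theta_t\big)\mu|x_t|^2\Big]. \tag{4.4}$$

The third is a linear function, with coefficients depending on $\bar v$, of

$$\xi_\tau(u)=(x_t,u_t)_{t\in I_j}.$$

Indices outside the horizon are omitted here. The vector $\xi_\tau(u)$ has at most $p(n+k)$ components, and Theorem 2.2(b) applies. ∎

REMARK 4.3. The state in this realization is a piece of trajectory of length $p$. By Remark 2.3 and (4.4), the cost charged between consecutive windows can be taken to be the convex envelope of a weighted sum of the original costs and of terms $|x_t|^2$, over the trajectories on those two windows. Overlapping windows are familiar from iterative methods for optimal control [15]. Here their convexification reproduces $F$ exactly on all of $U$. We make no claim about the effort of evaluating the envelopes.

PROPOSITION 4.4. *Suppose that $F-\frac\sigma2|\cdot|^2$ is convex on $U$, where $\sigma>0$.*

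(a) *If $x_\tau=u_\tau$, as in a problem of Bolza, and each $\nabla L_\tau$ is $\Lambda$-Lipschitz, then $(\mathscr N)$ is uniformly convex with $\kappa=\max\{1,\Lambda/\sigma\}$.*

(b) *Suppose that, on convex sets containing all attainable pairs $(x_{\tau-1},u_\tau)$, the first derivatives of $L_\tau$ and $\varphi_\tau$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz, and that $\|\partial_x\varphi_\tau\|\le\rho<1$. Then $(\mathscr N)$ is uniformly convex with $\kappa\le C(1+1/\sigma)^2$, where $C$ depends only on $\Lambda$ and $\rho$.*

Proof. (a) Let $\hat u$ agree with $u$ for $a\le\tau\le b$ and with $\bar u$ elsewhere. Its excess terms agree with those of $u$ for $a<\tau\le b$. The only other nonzero terms are those at $a$ and $b+1$, when present, and their sum is at most $\frac\Lambda2(e_a+e_b)$. Strong convexity applied to $\hat u$ gives (4.2) with $\mu=\sigma/2$.

(b) Let $C$ denote constants depending only on $\Lambda$ and $\rho$. The adjoint vectors are bounded by $\Lambda/(1-\rho)$, so $\nabla H_\tau$ is $C$-Lipschitz. Put $Y=\sum_{a<\tau\le b}|\delta u_\tau|^2$. From $\sqrt{e_\tau}\le\rho\sqrt{e_{\tau-1}}+\Lambda|\delta u_\tau|$ we get

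$$\sum_{a\le\tau\le b}e_\tau\le C(e_a+Y). \tag{4.5}$$

Let $\hat u$ agree with $u$ for $a<\tau\le b$ and with $\bar u$ elsewhere, and denote its states and excess terms by $\hat x_\tau$ and $\hat E_\tau$. For $a\le\tau\le b$ we have $|\hat x_\tau-x_\tau|\le d_\tau$, where $d_\tau=\rho^{\tau-a}\sqrt{e_a}$. The terms $\hat E_\tau$ vanish for $\tau\le a$. By contraction, their sum over $\tau>b$ is at most $C(e_a+e_b)$. For $a<\tau\le b$,

$$|\hat E_\tau-E_\tau|\le Cd_{\tau-1}\big(d_{\tau-1}+\sqrt{e_{\tau-1}}+|\delta u_\tau|\big).$$

Strong convexity gives $\sum_\tau\hat E_\tau\ge\sigma Y/2$. By the Cauchy–Schwarz inequality and (4.5),

$$\sum_{a<\tau\le b}E_\tau\ge\frac\sigma2Y-C\sqrt{e_aY}-C(e_a+e_b)\ge\frac\sigma4Y-C\Big(1+\frac1\sigma\Big)(e_a+e_b).$$

One more use of (4.5) gives (4.2), with $\mu$ proportional to $\sigma$. ∎

## 5. Sharpness and the Failure of Simultaneous Minimality

Both remaining results come from one quantitative variant of (3.1). Fix positive integers $d$ and $m$, and put $g=\lceil2m^{1/d}\rceil$. Write $x=(x^1,x^2)\in R^d\times R^d$. Let $X$ be the set of points of $[0,1)^{2d}$ for which $gx^1$ and $mgx^2$ are integral. Define

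$$\lambda_j(x)=mgx^2-jgx^1\qquad(j=1,\dots,m).$$

A *flat* is a pair $\ell=(j,\lambda)$ with $\lambda\in\lambda_j(X)$. A point $x\in X$ is *incident* to this flat if $\lambda_j(x)=\lambda$. There are $m|X|$ incident pairs. The number of flats is at most

$$m(2mg)^d\le g^d(mg)^d=|X|.$$

The following counting argument is the one used for sign patterns of matrices by Alon, Frankl and Rödl [17].

LEMMA 5.1. *There are signs $\omega(x,\ell)=\pm1$ on the incident pairs with the following property. If a real matrix $Z(x,\ell)$ has rank at most $c_0m$, then the mean of $|\omega-Z|$ over the incident pairs is at least $\frac14$. Here $c_0>0$ is an absolute constant.*

Proof. Put $r=\lfloor c_0m\rfloor$. We may assume that $r\ge1$ and, by approximation, that $Z$ has no zero entries. The $J=m|X|$ relevant entries are quadratic polynomials in $q=2r|X|$ variables, namely the entries of two factors of $Z$, padded if necessary.

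By Warren's theorem [16], $J\ge q$ quadratic polynomials in $q$ variables have at most $(8eJ/q)^q$ strict sign patterns. For small $c_0$, this is at most $e^{J/10}$. By Hoeffding's inequality, random signs differ from a given pattern in at most $J/4$ places with probability at most $e^{-J/8}$. Some choice therefore differs from every one of the patterns in more than $J/4$ places. At each such place $|\omega-Z|\ge1$. ∎

Fix a smooth function $\psi$ with support in $(-\frac12,\frac12)^{2d}$ and $\psi(0)=1$. Put

$$P_j(x)=g^{-2}\sum_{p\in X}\omega\big(p,(j,\lambda_j(p))\big)\,\psi\big(gx^1-gp^1,\ \lambda_j(x)-\lambda_j(p)\big),$$

$$A_j=\Lambda|\lambda_j|^2+P_j,\qquad B_j=\Lambda|\lambda_j|^2-P_j .$$

The bumps in $P_j$ have disjoint supports. In the coordinates $(x^1,\lambda_j)$, the second derivatives of $P_j$ are bounded in terms of $d$ alone. Also, $|\lambda_i|^2+|\lambda_j|^2$ is positive definite for $i\ne j$. Thus there is $\gamma=\gamma(d)$ such that, for sufficiently large $\Lambda$, all the functions

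$$A_j+\gamma|x|^2,\qquad B_j+\gamma|x|^2,\qquad A_i+B_j \tag{5.1}$$

are convex. In particular,

$$\Gamma(x,u,u')=\max_j\{u_j+A_j(x)\}+\max_j\{u_j'+B_j(x)\}$$

is convex. We take $x\in[0,1]^{2d}$ and restrict the scalar controls to an interval containing all the values $-A_j(x)$ and $-B_j(x)$.

For $\nu\ge0$ and a positive integer $T$, consider

$$F=\nu|x|^2+\sum_{t=1}^T\Gamma(x,u^t,u'^t). \tag{5.2}$$

Stage 0 reads $x$. The vectors $u^1,u'^1,\dots,u^T,u'^T$ are then read in this order, each during its own run of consecutive stages.

LEMMA 5.2. *If $\varepsilon>0$ and $T/(4g^2)>2d\nu+3\varepsilon$, then every $\varepsilon$-realization of* (5.2) *has $\max_\tau n_\tau>c_0m/2-1$.*

Proof. For $x\in X$, let $z(x)$ have first component $x$, and $u_j^t=-A_j(x)$, $u_j'^t=-B_j(x)$ for all $j$ and $t$. Every branch of every maximum is active at $z(x)$.

For a flat $\ell=(j,\lambda)$, the branch $u_j+u_j'+2\Lambda|\lambda_j(x)|^2$ of $\Gamma$ has the same gradient at all points incident to $\ell$. Choose one such point $x_\ell$. Let $v(\ell)$ be the sum of these gradients over the $T$ copies of $\Gamma$, plus the gradient of $\nu|x|^2$ at $x_\ell$. For incident pairs,

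$$\Delta(z(x),v(\ell))=\nu|x-x_\ell|^2\le2d\nu .$$

Take the chain of Theorem 2.2(a), and suppose $u^t$ is read during the stages $a<\tau\le b$. On incident pairs,

$$-\sum_{a<\tau\le b}z(x)_\tau\cdot v(\ell)_\tau=A_j(x)=\Lambda|\lambda|^2+g^{-2}\omega(x,\ell).$$

The first term on the right depends only on $\ell$. By (2.2), it follows that $K_b-K_a=g^{-2}(\omega-Z)$ on incident pairs, for a matrix $Z$ of rank at most $n_a+n_b+2$.

If all $n_\tau\le c_0m/2-1$, Lemma 5.1 shows that each of these $T$ nonnegative increments has mean at least $1/(4g^2)$. They belong to disjoint time intervals, so their sum is at most $2d\nu+3\varepsilon$. This contradicts the hypothesis. ∎

THEOREM 5.3. *For every $d\ge1$ there is $c_d>0$ such that, for all large $N$, some convex Lipschitz function on a box, with $k_0=2d$ and $k_1=\dots=k_N=1$, has both of the following properties.*

(a) *For each $\tau$, it has an exact realization with $n_\tau\le2d+1$.*

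(b) *It needs $c_dN^{d/(d+2)}$ states.*

Proof. In (5.2), read one scalar at each stage after stage 0, and take $\nu=2\gamma$. Let $T$ be the least integer exceeding $4g^2(4d\gamma+3)$. The number of scalar stages is $2mT\le C_dm^{1+2/d}$. Choose $m$ maximal subject to $C_dm^{1+2/d}\le N$, and append idle stages. Lemma 5.2 with $\varepsilon=1$ proves (b).

For (a), the cut at time $\tau$ passes through at most one copy of $\Gamma$. Assign the term $2\gamma|x|^2$ to that copy, adding $\gamma|x|^2$ inside each of its two maxima. By (5.1), both become maxima of convex functions, and the other copies of $\Gamma$ are convex as they stand. If no copy is cut, the quadratic term can stay at stage 0.

At most one maximum is divided by the cut. Transmit $x$ and an upper bound $s$ for the part of that maximum already read. The constraint on $s$ is convex, and the remaining cost is convex and nondecreasing in $s$. This is an exact realization for the cut. At the other times, we enlarge the state by the history as needed. ∎

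Thus a small amount of convexity can pay for a small state at any one time, but it cannot pay for all times at once. The same construction tests the bound in Theorem 4.2.

THEOREM 5.4. *For every $d\ge1$ there is $c_d>0$ with the following property. For $k\ge2d$ and all sufficiently large $\kappa$, some problem $(\mathscr N)$ with $2d+1$ states and at most $k$ controls per stage is uniformly convex with constant $\kappa$ and needs $c_d(k\kappa)^{d/(d+2)}$ states.*

Proof. Take $m=kl$, $N=2l$, $T=1$ and $\nu=1/(16dg^2)$ in (5.2). Read $k$ scalars at each stage after stage 0. For a small $\vartheta>0$, replace each maximum by $\vartheta\log\sum_j\exp(\,\cdot\,/\vartheta)$, and add $\vartheta(|u|^2+|u'|^2)$. The sum of the two smoothed maxima is

$$\vartheta\log\sum_{i,j}\exp\big((u_i+u_j'+A_i+B_j)/\vartheta\big),$$

which is convex by (5.1). As $\vartheta\to0$, the new objective tends uniformly to (5.2). Since $2d\nu=1/(8g^2)$, Lemma 5.2 shows that for small $\vartheta$ it needs $c_0m/2-1$ states. Fix such a $\vartheta$.

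Let $s_\tau$ be the smoothed maximum of the terms read so far in the current half of the horizon, with $s_0=0$. It is the smoothed maximum of $s_{\tau-1}$ and the $k$ new terms, except that $s_{\tau-1}$ is omitted at times 1 and $l+1$. Charge $\nu|x|^2$ at time 0, $\vartheta|u_\tau|^2$ at each later time, and $s_\tau$ at times $l$ and $2l$. This is a problem $(\mathscr N)$ with state $(x,\zeta s_\tau)$, where $\zeta>0$ is a scale factor still to be chosen.

Fix $a<b$, and let $Y$ be the sum of $|\delta u_\tau|^2$ over $\max\{a,0\}<\tau\le b$. At the reference control, the derivatives of each full smoothed maximum with respect to its $m$ terms are nonnegative weights $\pi_j$ with sum 1. By (5.1), the excess of $A_j$ or $B_j$ over its linearization is at least $-\gamma|\delta x|^2$. Convexity of the smoothed maximum and the chain rule therefore give, for $\tau\ge1$,

$$E_\tau\ge\vartheta|\delta u_\tau|^2-\gamma|\delta x|^2\sum_{j\text{ read at }\tau}\pi_j .$$

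Also $E_0\ge0$. Using the convexity noted above for the full interval, we obtain

$$\sum_{a<\tau\le b}E_\tau\ge\begin{cases}\vartheta Y+\nu|\delta x|^2&\text{if }(a,b)=(-1,N),\\ \vartheta Y-2\gamma|\delta x|^2&\text{otherwise.}\end{cases} \tag{5.3}$$

A smoothed maximum is nonexpansive in the maximum norm. Hence, with $\delta s_{-1}=0$,

$$|\delta s_\tau|\le|\delta s_a|+C(|\delta x|+\sqrt Y)\qquad(a<\tau\le b),$$

where $C$ does not depend on $\zeta$. Put $\mu=\nu/(2N)$. For sufficiently small $\zeta$, it follows that

$$\mu\sum_{a<\tau\le b}e_\tau\le\nu(|\delta x|^2+e_a)+\vartheta Y . \tag{5.4}$$

For $(a,b)=(-1,N)$, inequalities (5.3) and (5.4) give (4.2). In every other case $|\delta x|^2\le e_a+e_b$, and they give (4.2) whenever $\mu\kappa\ge2(\nu+\gamma)$. This holds if $\kappa\ge C_d\,l(kl)^{2/d}$. Taking $l$ maximal subject to that inequality makes $m=kl$ at least a constant multiple of $(k\kappa)^{d/(d+2)}$, with a constant depending only on $d$. ∎

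REMARK 5.5. Since $d/(d+2)\to1$, no bound $C(n,k)\kappa^\alpha$ with a fixed $\alpha<1$ can replace the one in Theorem 4.2. We have not determined the best exponent for fixed $n$, or for the two special classes in Proposition 4.4. The examples for the lower bounds are obtained by generic or random choices, and in Theorem 3.2 both the degree of the polynomials and the tolerance $\varepsilon$ depend on $N$.
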